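# Belief Functions Do Not Fit in Valuation-Based Systems with Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenoy developed conditional independence in valuation-based systems (VBS) with a removal operator, and counted Dempster-Shafer's belief-function theory among the calculi covered. Dividing commonality functions is known to be unsatisfactory as a removal operator. We ask whether some other operator, on some larger set of valuations, can do the job. We show that belief functions embed in a VBS if and only if there are at most two variables. With three or more variables, we determine exactly which belief functions every VBS must identify. In particular, unless a belief function involves all the variables, a VBS can record nothing about it except its maximal focal sets. The obstruction also affects independence. We give a law of conditional independence on five variables that holds in every VBS and fails for belief functions.

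## 1 INTRODUCTION

Belief functions satisfy the axioms for combination and marginalization that justify local computation [Shenoy and Shafer 1990]. To study independence, Shenoy [1992] added a third operator, removal, which undoes combination. Throughout this paper, a VBS is a system satisfying the axioms of [Shenoy 1992], including those for removal. That paper states that its results apply to belief functions, and the claim recurs in [Shenoy 1994, Jiroušek and Shenoy 2014].

The removal operator proposed for belief functions divides commonality functions. A quotient may have negative masses, and the framework admits valuations that are not proper for this reason. Some difficulties are known. Studený [1993] observed that the factors in an independence statement cannot always be chosen proper (see also [Kłopotek 2017]). An example of his, discussed in [Ben Yaghlane, Smets, and Mellouli 2002], shows that belief functions with matching marginals need not have a conditionally independent joint extension.

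The closest earlier work is that of Kohlas [2016], who points out that the axioms do not cover belief functions as claimed. Building on [Lauritzen and Jensen 1997, Kohlas 2003], he treats them as a separative valuation algebra. There, formal quotients exist, but marginalization of quotients is only partially defined.

Can the missing marginals be supplied? The earlier work does not exclude this. Valuations are abstract objects, so we may add as many improper ones as we like and define the operators on them in any way. We require only that Dempster's rule and marginalization stay unchanged on belief functions. We show that this can be done for two variables and cannot be done for three, even if they are binary.

Are the laws of independence of VBS nevertheless true for belief functions? The semigraphoid laws are, since they can be proved directly [Ben Yaghlane, Smets, and Mellouli 2002]. We show that this does not extend to all laws. There is a belief function whose independence relation is not that of any valuation in any VBS.

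Section 2 collects the facts we need about VBS and belief functions. Section 3 determines how much of belief-function theory a VBS can represent. Section 4 proves the five-variable law and constructs the counterexample. Section 5 concludes.

## 2 VALUATION-BASED SYSTEMS AND BELIEF FUNCTIONS

**Variables** We fix a finite set $\mathcal X$ of variables. Each variable $X$ has a finite frame $\mathcal W_X$ with at least two elements. For $s\subseteq\mathcal X$, the frame $\mathcal W_s$ is the product of the frames of its members. We write $rs$ for $r\cup s$.

**Regular Systems** Our negative results use only three properties of a VBS. Consider a set of valuations, each with a domain contained in $\mathcal X$. We write combination as a product. We write $\sigma^{\downarrow r}$ for the valuation for $r$ obtained by deleting the other variables of $\sigma$ one at a time. The system is *regular* if the following hold.[^1]

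(V1) (*Combination*) Combination is commutative and associative, and the domain of $\rho\sigma$ is the union of the domains of $\rho$ and $\sigma$.

(V2) (*Marginalization*) The order of deletions is immaterial. If $X$ is in the domain of $\sigma$ but not of $\rho$, then $X$ can be deleted from $\rho\sigma$ by deleting it from $\sigma$.

(V3) (*Regularity*) If $\sigma$ is a valuation for $s$ and $r\subseteq s$, then $\sigma=\sigma\,\sigma^{\downarrow r}\chi$ for some valuation $\chi$ for $r$.

[^1]: The term and condition V3 are from [Kohlas 2003, 2016]. Lemmas 2.1–2.3 are routine facts of that theory. Axiom labels other than V1–V3 refer to [Shenoy 1992].

**Lemma 2.1** The normal and zero valuations of a VBS form a regular system.

*Proof.* These valuations are closed under the three operators. V1 and V2 are Axioms C1–C3, M2, and CM2. For zero $\sigma$, V3 follows from C4.

Suppose $\sigma$ is normal. Put $\rho=\sigma^{\downarrow r}$ and $\chi=\iota_\emptyset\otimes\rho$, where $\otimes$ is removal and $\iota_\emptyset$ is the normal valuation for the empty set. By CM1, $\rho\iota_\emptyset=\rho$, so CR gives $\rho\chi=\rho\otimes\rho$. This is an identity for $\rho$ by R4. Hence $\sigma\rho\chi=\sigma$ by CM1. ∎

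**Divisibility** In a regular system, V3 with $r=s$ lets us choose, for each $\sigma$, a valuation $\sigma^*$ with the same domain such that $\sigma\sigma\sigma^*=\sigma$. We say $\rho$ *divides* $\sigma$, written $\rho\preceq\sigma$, if $\sigma=\rho\pi$ for some $\pi$.

**Lemma 2.2** The following statements hold in a regular system.

(i). $\rho\preceq\sigma$ iff $\sigma\rho\rho^*=\sigma$.

(ii). Divisibility is reflexive and transitive, $\rho^*\preceq\rho$, and $\sigma^{\downarrow r}\preceq\sigma$.

(iii). If $\rho\preceq\sigma$ and $\rho'\preceq\sigma$, then $\rho\rho'\preceq\sigma$. In particular, every power of $\sigma$ divides $\sigma$.

(iv). If $\rho\preceq\sigma$, and $r$ lies between the domains of $\rho$ and $\sigma$, then $\rho\preceq\sigma^{\downarrow r}$.

(v). If $\rho$ divides both $\sigma$ and $\sigma'$, and $\rho\sigma=\rho\sigma'$, then $\sigma=\sigma'$.

*Proof.* If $\sigma=\rho\pi$, then $\sigma\rho\rho^*=\rho\pi=\sigma$. The converse in (i) is immediate, and so is (ii). Applying (i) twice gives (iii). For (iv), marginalize $\sigma=\rho\rho^*\sigma$ to $r$. For (v), combine both sides with $\rho^*$. ∎

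**Conditional Independence** Suppose $\tau$ is a valuation for $\mathcal X$. We write $\tau_r$ for $\tau^{\downarrow r}$, and $\tau_{r|t}$ for $\tau_{rt}\tau_t^*$. For disjoint $r,s,t$, the statement $r\perp s\mid t$ means that $\tau_{rst}=\alpha\beta$ for some valuations $\alpha$ for $rt$ and $\beta$ for $st$ [Shenoy 1992]. We omit $t$ when it is empty.

For a normal valuation $\tau$ in a VBS, the factors can be made normal by combining them with $\iota_\emptyset$. So passing to the regular system of Lemma 2.1 does not change the independence relation.

**Lemma 2.3** Suppose $r\perp s\mid t$ in a regular system. Then $\tau_{rst}\tau_t=\tau_{rt}\tau_{st}$, and $\tau_{rst}=\tau_{r|t}\tau_{st}$.

*Proof.* By V2, $\tau_{rt}=\alpha\beta^{\downarrow t}$, $\tau_{st}=\alpha^{\downarrow t}\beta$, and $\tau_t=\alpha^{\downarrow t}\beta^{\downarrow t}$. This gives the first equation. Combining it with $\tau_t^*$ gives the second, since $\tau_t\preceq\tau_{rst}$. ∎

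**Mass Functions** A *signed mass function* for $s$ is a real function $m$ on the nonempty subsets of $\mathcal W_s$. The sum of its values is denoted by $\langle m\rangle$. Let $[F]$ be the unit mass on $F$.

The product $[F][G]$ is the unit mass on the intersection of the cylinders over $F$ and $G$ in the joint frame. It is $0$ if that intersection is empty. The marginal $[F]^{\downarrow r}$ is the unit mass on the projection $F^{\downarrow r}$. Both operations are extended linearly, and they satisfy V1 and V2.

A *mass function* is a nonnegative, nonzero signed mass function. Its *focal sets* are the sets with positive mass. It is *nondogmatic* if the whole frame is focal. We identify a *belief function* with a mass function up to a positive constant factor. A nonzero product is then combination by Dempster's rule [Shafer 1976].

**Commonality Functions** The *commonality function* of $m$ is $q_m(R)=\sum_{F\supseteq R}m(F)$, for nonempty $R$. By Möbius inversion, every real function on the nonempty subsets is the commonality function of exactly one signed mass function. If $m$ and $m'$ have domains $s$ and $t$, and $r\subseteq s$, then

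$$q_{mm'}(R)=q_m(R^{\downarrow s})\,q_{m'}(R^{\downarrow t}),\tag{1}$$

$$q_{m^{\downarrow r}}(F)=\sum_{R:\,R^{\downarrow r}=F}(-1)^{|R|-|F|}\,q_m(R).\tag{2}$$

By linearity it suffices to check these for unit masses, where (1) is clear. For $m=[T]$, the sum in (2) is a product over $x\in F$. The factor for $x$ is $\sum(-1)^{|C|-1}$, taken over the nonempty subsets $C$ of the fiber of $T$ above $x$. This factor is $1$ if the fiber is nonempty and $0$ otherwise, which proves (2).

## 3 REPRESENTATIONS OF BELIEF FUNCTIONS

We first say what it means for belief functions to fit in a system.

**Definition 3.1** (*Representation*) A *representation* is a map $\varphi$ from the belief functions for subsets of $\mathcal X$ to a VBS or a regular system on $\mathcal X$ that preserves domains and marginals, and satisfies $\varphi(mm')=\varphi(m)\varphi(m')$ whenever $mm'\ne0$. It is *faithful* if it is one-to-one.

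The definition does not say how removal is performed or what the other valuations are. In a VBS, $\varphi(m)=\varphi(m)\varphi([\mathcal W_s])$ is a combination, so it is normal or zero. By Lemma 2.1, a representation in a VBS is therefore also a representation in a regular system. We abbreviate $\varphi(m)$ to $\hat m$.

The obstruction comes from quotients whose total mass is zero. For such a quotient, the scales of the two marginals can be varied independently.[^2]

[^2]: The idea is modeled on the classical failures of Fubini's theorem for nonintegrable functions. Improper priors cause related trouble in statistics [Dawid, Stone, and Zidek 1973].

**Lemma 3.1** Suppose $X$ and $Y$ are distinct variables. There are nondogmatic mass functions $w_X$ for $X$, $w_Y$ for $Y$, and $\alpha_0,\alpha_1,\beta_0,\beta_1$ for $XY$ with the following properties, where $u=w_Y^2/4$ and $v=w_X^2/4$.

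(i). $\alpha_iv=\beta_iu$ for $i=0,1$.

(ii). $\alpha_0^{\downarrow Y}=9w_Y$, $\alpha_1^{\downarrow Y}=10w_Y$, $\beta_0^{\downarrow X}=10w_X$, and $\beta_1^{\downarrow X}=9w_X$.

(iii). Every product of four factors from $\{\alpha_0,\alpha_1\}$ is $v$ times a nondogmatic mass function. The same holds for $\{\beta_0,\beta_1\}$ and $u$.

*Proof.* Taking preimages under surjections of the two frames onto $\{0,1\}$ preserves products and marginals. So we may assume that both frames are $\{0,1\}$.

Let $(c_1,\dots,c_5)$ denote the signed mass function for $XY$ whose commonality is

- $c_1$ on points,
- $c_2$ on pairs on which $X$ is constant,
- $c_3$ on pairs on which $Y$ is constant,
- $c_4$ on the two diagonal pairs, and
- $c_5$ on larger sets.

By (1), these vectors multiply coordinatewise. The masses are $c_5$ on the whole frame, $0$ on triples, $c_j-c_5$ on pairs of type $j$, and $c_1-c_2-c_3-c_4+2c_5$ on points.

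For a single variable, let $(c,c')$ denote commonality $c$ on points and $c'$ on the frame. By (2), the marginals of $(c_1,\dots,c_5)$ for $Y$ and for $X$ are, respectively,

$$(2c_1-c_3,\ 2c_2+2c_4-3c_5)\quad\text{and}\quad(2c_1-c_2,\ 2c_3+2c_4-3c_5).$$

Let $w_X$ and $w_Y$ both be $(2,1)$. Then $u$ acts as $(1,\frac14,1,\frac14,\frac14)$, and $v$ acts as $(1,1,\frac14,\frac14,\frac14)$. Put

$$g_0=(12,4,6,17,2),\qquad g_1=(12,6,4,17,2),$$

and let $\alpha_i=g_iu$ and $\beta_i=g_iv$. The $g_i$ are the quotients of total mass zero. Statement (i) is immediate. We have

$$\alpha_0=(12,1,6,\tfrac{17}4,\tfrac12),\qquad\alpha_1=(12,\tfrac32,4,\tfrac{17}4,\tfrac12).$$

Their masses are nonnegative, and their marginals for $Y$ are $(18,9)$ and $(20,10)$. Interchanging $X$ and $Y$ turns $\alpha_i$ into $\beta_{1-i}$. This proves (ii).

Both $\alpha_i$ satisfy $2c_5\le c_j\le c_1/2$ for $j=2,3,4$. A product of four of them therefore satisfies $16c_5\le c_j\le c_1/16$. After coordinatewise division by $v$, we still have $0<c_5\le c_j\le c_1/4$. So the quotient is a nondogmatic mass function. This and symmetry prove (iii). ∎

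**Lemma 3.2** Suppose $\varphi$ is a representation, and suppose at least two variables lie outside $s$. If mass functions $m$ and $m'$ for $s$ have the same focal sets, then $\hat m=\hat m'$.

*Proof.* By subdividing the line segment from $m$ to $m'$, we may assume that $9/10<m'(F)/m(F)<10/9$ for every focal set $F$. Then

$$\gamma_0=(10m'-9m)/19\quad\text{and}\quad\gamma_1=(10m-9m')/19$$

are mass functions with the same focal sets. They satisfy $m=9\gamma_0+10\gamma_1$ and $m'=10\gamma_0+9\gamma_1$.

Apply Lemma 3.1 to two variables $X,Y\notin s$, and put

$$\Gamma=\gamma_0\alpha_0+\gamma_1\alpha_1,\qquad\Lambda=\gamma_0\beta_0+\gamma_1\beta_1.$$

By Lemma 3.1(i) and (ii),

$$\Gamma v=\Lambda u,\qquad\Gamma^{\downarrow sY}=mw_Y,\qquad\Lambda^{\downarrow sX}=m'w_X.$$

By Lemma 3.1(iii), $\Gamma^4$ is $v$ times a mass function. Hence $\hat v\preceq\hat\Gamma^4\preceq\hat\Gamma$, and likewise $\hat u\preceq\hat\Lambda$. Combining $\hat\Gamma\hat v=\hat\Lambda\hat u$ with $\hat u^*\hat v^*$, we get

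$$\hat\Gamma\hat u^*=\hat\Lambda\hat v^*.$$

On the left, delete $X$ and then $Y$. On the right, delete $Y$ and then $X$. By V2,

$$\hat m\kappa=\hat m'\lambda,\qquad\text{where }\kappa=(\hat w_Y\hat u^*)^{\downarrow\emptyset}\text{ and }\lambda=(\hat w_X\hat v^*)^{\downarrow\emptyset}.$$

The valuations $\kappa$ and $\lambda$ do not depend on $m$ or $m'$. The same argument for the pair $(m',m')$ gives $\hat m'\kappa=\hat m'\lambda$. Thus $\hat m\kappa=\hat m'\kappa$.

It remains to cancel $\kappa$. Since $\hat u=\hat w_Y^2$, Lemma 2.2 gives $\kappa\preceq\hat w_Y\hat u^*\preceq\hat w_Y$, and so $\kappa\preceq\hat w_Y^{\downarrow\emptyset}$. The last valuation is the image of the only belief function for $\emptyset$, so it divides both $\hat m$ and $\hat m'$. Lemma 2.2(v) now applies. ∎

If $m$ is nondogmatic, then so is every mass function in this proof. Thus Lemma 3.2 holds even for representations defined only on nondogmatic belief functions.

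The next lemma needs only one variable outside $s$, and it has a stronger conclusion.

**Lemma 3.3** Suppose $|\mathcal X|\ge3$, suppose $\varphi$ is a representation, and suppose $s\ne\mathcal X$. If mass functions $m$ and $m'$ for $s$ have the same maximal focal sets, then $\hat m=\hat m'$.

*Proof.* Choose $Z\notin s$ and distinct values $z_0,z_1$ of $Z$. Let $\delta_i=[\{z_i\}]$.

First, $\hat m$ depends only on the focal sets of $m$. By Lemma 3.2 for the domain $\{Z\}$, we have $\varphi(\delta_0+\delta_1)=\varphi(\delta_0+c\delta_1)$ for every $c>0$. Write $m=\gamma+\gamma'$, where $\gamma'$ is the part of $m$ on one focal set. Combining with $\varphi(\gamma\delta_0+\gamma'\delta_1)$ and deleting $Z$ gives $\varphi(\gamma+\gamma')=\varphi(\gamma+c\gamma')$. So the positive masses can be changed one at a time.

Second, $\hat m$ is idempotent. The family of focal sets of $m^k$ is nondecreasing in $k$, so it is eventually constant. Hence $\hat m^k=\hat m^{k+1}$ for some $k\ge2$. Canceling $\hat m^{k-1}$ by Lemma 2.2(v) gives $\hat m=\hat m^2$.

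Third, suppose $F$ is focal for $m$, and $\emptyset\ne F'\subseteq F$. Put

$$\Gamma=m\delta_0+\big[(F'\times\{z_0\})\cup(F\times\{z_1\})\big].$$

Then $\Gamma^{\downarrow s}$ has the same focal sets as $m$. The focal sets of $(\Gamma^2)^{\downarrow s}$ are the nonempty sets $G\cap G'$ and $G\cap F'$, with $G$ and $G'$ focal for $m$. These are also the focal sets of $(m+[F'])^2$. By the first two steps,

$$\hat\Gamma^{\downarrow s}=\varphi(m),\qquad(\hat\Gamma^2)^{\downarrow s}=\varphi(m+[F']).$$

Since $\hat\Gamma$ and $\hat\Gamma^2$ divide each other, so do their marginals, by Lemma 2.2(ii) and (iv). Two idempotents that divide each other are both equal to their product. Hence $\varphi(m)=\varphi(m+[F'])$.

We can therefore make every nonempty subset of a focal set focal without changing the image. After doing so, $m$ and $m'$ have the same focal sets. ∎

**Definition 3.2** (*Equivalence*) Suppose $h$ and $k$ are nonnegative functions on the nonempty subsets of $\mathcal W_s$. We write $h\approx k$ if there are strictly positive functions $e_r$ such that, for all $R$,

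$$k(R)=h(R)\prod_{r\subseteq s,\ r\ne\mathcal X}e_r(R^{\downarrow r}).$$

If $s\ne\mathcal X$, this says only that $h$ and $k$ have the same support. In that case $q_m\approx q_{m'}$ iff $m$ and $m'$ have the same maximal focal sets.

**Theorem 3.1** (*Collapse*) Suppose $|\mathcal X|\ge3$, and suppose $m$ and $m'$ are mass functions for $s$. The following statements are equivalent.

(i). $q_m\approx q_{m'}$.

(ii). $\varphi(m)=\varphi(m')$ for every representation $\varphi$ in a regular system.

(iii). $\varphi(m)=\varphi(m')$ for every representation $\varphi$ in a VBS.

*Proof.* Suppose (i) holds, with factors $e_r$. Define $a_r$ and $b_r$ by

$$q_{a_r}(R)=e_r(R)\,\epsilon^{|R|},\qquad q_{b_r}(R)=\epsilon^{|R|}.$$

For small $\epsilon>0$, the term of lowest order dominates in Möbius inversion, so all masses of $a_r$ and $b_r$ are positive. By Lemma 3.3, $\hat a_r=\hat b_r=\varphi([\mathcal W_r])$, and combining with this valuation leaves $\hat m$ and $\hat m'$ unchanged. By (1), $m\prod a_r=m'\prod b_r$. This gives (ii), which implies (iii) by Lemma 2.1.

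To show that (iii) implies (i), we first build a VBS $\mathcal M$ as follows.

- A valuation for $s$ is a nonnegative function on the nonempty subsets of $\mathcal W_s$ whose support is closed under taking nonempty subsets. Functions that differ by a positive constant factor are identified.
- The zero function is the zero valuation. All other valuations are proper and normal, and those that vanish nowhere are positive.
- Combination is multiplication as in (1). Removal is combination with the pointwise reciprocal, where $1/0=0$.
- Marginalization is given by $h^{\downarrow r}(F)=\max\{h(R):R^{\downarrow r}=F\}$.

The axioms that do not mention marginalization hold pointwise, and M2 is clear. The support of a marginal consists of the projections of the sets in the support. This gives M1, M3–M6, and CM1.

For CM2, suppose $X\in s-r$ and $F\subseteq\mathcal W_{rs-X}$. As $R$ ranges over the subsets of $\mathcal W_{rs}$ that project onto $F$, the set $R^{\downarrow s}$ ranges over all $T$ with $T^{\downarrow s-X}=F^{\downarrow s-X}$. Indeed, given such a $T$, we can take $R$ to be the intersection of the cylinders over $T$ and $F$. This proves CM2, and MR follows by taking reciprocals.

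The relation $\approx$ respects combination and removal in $\mathcal M$. It respects deletion, because equivalent valuations have the same support and the domain after a deletion is not $\mathcal X$. It also respects the classes of zero, normal, and positive valuations.

The quotient $\mathcal M/{\approx}$ therefore inherits all the axioms, except possibly CM1 and the uniqueness of identities for positive valuations. To check these, suppose $\delta$ is a valuation for $r$ with $h^{\downarrow r}\delta\approx h^{\downarrow r}$. On the support of $h^{\downarrow r}$, the function $\delta$ agrees with a product of the kind in Definition 3.2. Hence $h\delta\approx h$. If $h$ is positive, then also $\delta\approx1$. So the quotient is a VBS.

Send each $m$ to the class of $q_m$. This map preserves combination by (1). It preserves marginals because the support of $q_{m^{\downarrow r}}$ consists of the projections of the sets in the support of $q_m$. Applying (iii) to this representation gives (i). ∎

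For example, take any domain other than $\mathcal X$. Every representation confuses each nondogmatic belief function on that domain with total ignorance. It also confuses any two probability distributions with the same support, although probability distributions on their own fit in a VBS.

**Theorem 3.2** (*Embedding*) Belief functions have a faithful representation in a VBS iff $|\mathcal X|\le2$.

*Proof.* Lemma 3.2 excludes a faithful representation when $|\mathcal X|\ge3$. When $|\mathcal X|\le1$, the map $m\mapsto q_m$ is a faithful representation in $\mathcal M$.

Suppose $\mathcal X=\{X,Y\}$. We change only the one-variable marginals of valuations for $XY$ in $\mathcal M$. Put

$$S_F(h)=\sum_{R:\,R^{\downarrow X}=F}(-1)^{|R|-|F|}h(R).$$

Let $h^{\downarrow X}(F)$ be $S_F(h)$ if this is positive, and let it be the maximum used in $\mathcal M$ otherwise. Define $h^{\downarrow Y}$ symmetrically.

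Supports of marginals are unchanged, so M1, M3–M6, and CM1 still hold. M2 holds because there is only one nonzero valuation for $\emptyset$.

For CM2, by symmetry we consider the deletion of $Y$ from $\rho\sigma$. Only two cases are affected by the change.

- Suppose $\sigma$ has domain $XY$. Then $\rho$ is constant on the sets $R$ with a given projection $F$, and the new marginal commutes with multiplication by a nonnegative constant.
- Suppose $\sigma$ has domain $Y$ and $\rho$ has domain $X$. Write $\sigma=q_n$ for a signed mass function $n$. By (2), applied to $[\mathcal W_X]n$, we have $S_F(\rho\sigma)=\rho(F)\langle n\rangle$. The corresponding maximum is $\rho(F)\max\sigma$. So the marginal is a positive constant multiple of $\rho$, unless $\sigma$ is zero, in which case it is zero.

Thus CM2 holds, and MR follows as before.

The map $m\mapsto q_m$ is one-to-one on belief functions and preserves combination. By (2), $S_F(q_m)=q_{m^{\downarrow X}}(F)\ge0$. If this number is zero, then $q_m$ vanishes on every set that projects onto $F$, so the maximum is also zero. Hence the map preserves marginals. ∎

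## 4 CONDITIONAL INDEPENDENCE

Theorem 3.2 does not by itself exclude that belief functions obey every law of independence of VBS. We now give a law that they violate.[^3]

[^3]: The proof replaces $\tau$ by a conditionally independent product of two of its marginals. This is the copy construction of Zhang and Yeung [1998], studied as adhesivity in [Matúš 2007, Boege, Bolt, and Studený 2024].

**Theorem 4.1** (*A Five-Variable Law*) Suppose $\tau$ is a valuation in a regular system, such as a normal valuation in a VBS. Suppose $A,B,X,Y,Z$ are distinct variables such that

$$A\perp YZ\mid X,\qquad B\perp XZ\mid Y,\qquad Z\perp Y\mid A,\qquad Z\perp X\mid B,\qquad A\perp B.\tag{3}$$

Then $Z\perp A$.

*Proof.* Put $\eta=\tau_{A|X}\,\tau_{XYZ}\,\tau_{B|Y}$ and $\mu=\eta^{\downarrow AB}$. By the first two premises and Lemma 2.3,

$$\eta=\tau_{A|X}\,\tau_{BXYZ}=\tau_{B|Y}\,\tau_{AXYZ}.$$

Deleting $Y$, $Z$, and $X$ from the first expression gives $\mu=(\tau_{A|X}\tau_{BX})^{\downarrow AB}$. Deleting only $Y$, and using $Z\perp X\mid B$, gives

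$$\eta^{\downarrow ABXZ}=\tau_{A|X}\,\tau_{BX}\,\tau_{Z|B}.$$

Hence $\eta^{\downarrow ABZ}=\mu\,\tau_{Z|B}$. In the same way, the second expression and $Z\perp Y\mid A$ give $\eta^{\downarrow ABZ}=\mu\,\tau_{Z|A}$.

Each factor of $\eta$ divides $\tau$. By Lemma 2.2, $\mu\preceq\eta\preceq\tau$, and so $\mu\preceq\tau_{AB}$. Therefore

$$\tau_{AB}\,\tau_{Z|A}=\tau_{AB}\,\tau_{Z|B}.$$

The last premise gives $\tau_{AB}=\tau_A\tau_\emptyset^*\tau_B$. Substituting this, we get $\tau_{AZ}\tau_\emptyset^*\tau_B=\tau_A\tau_\emptyset^*\tau_{BZ}$. Deleting $B$ yields $\tau_{AZ}=(\tau_A\tau_\emptyset^*)\,\tau_Z$. ∎

**Theorem 4.2** (*Counterexample*) There is a belief function for five variables with finite frames such that each statement in (3) holds with belief functions as factors, while $Z\perp A$ fails even if signed mass functions are allowed as factors.

*Proof.* The variables $A,B,Z$ have frame $\{-1,1\}$, with values denoted by $a,b,z$. The variables $X$ and $Y$ both have a $17\times17$ grid $\mathcal W$ as frame.

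*Mass functions on the grid.* Let $I=[\mathcal W]$. Let $H$, $V$, and $P$ put mass $1$ on each row, each column, and each point, respectively. Then $H^2=H$, $V^2=V$, and $HV=HP=VP=P$. Put

$$G=H+V,\qquad f=H-V,\qquad S=16I+G,$$

$$E=GS=17G+2P,\qquad D=fS=17f.$$

We have $GD=D$ and $fD=17(G-2P)$. Since $\langle G\rangle=34$ and $\langle P\rangle=289$, writing $L=1156$ gives

$$\langle E\rangle=L,\qquad\langle D\rangle=0,\qquad\langle fD\rangle=-8L.$$

Define the mass functions $\alpha_a=G+\frac a2f$ and $E_a=\alpha_aS=E+\frac a2D$. Then

$$\langle E_a\rangle=L,\qquad\langle\alpha_aD\rangle=-4aL.\tag{4}$$

*Mass functions for $XY$.* For a signed mass function $m$ on the grid, let $m^X$ and $m^Y$ be its copies for $X$ and $Y$. Write $m\times n$ for $m^Xn^Y$. Let $\Delta(m)$ put mass $m(F)$ on $\{(x,x):x\in F\}$. Both marginals of $\Delta(m)$ are $m$, and

$$n^X\Delta(m)=n^Y\Delta(m)=\Delta(nm).$$

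Define

$$\beta_z=L\,\Delta(S)+S\times E+\frac z{18}(D\times E-S\times D),$$

$$\beta'_z=L\,\Delta(S)+E\times S+\frac z{18}(D\times S-E\times D).$$

On every set, $|D|\le17S$ and $|D|\le E$. So $\beta_z$ and $\beta'_z$ are mass functions. The products $G^X\beta_z$ and $G^Y\beta'_z$ are both equal to

$$\psi_z=L\,\Delta(E)+E\times E+\frac z{18}(D\times E-E\times D).$$

Since $G+f$ and $G-f$ are nonnegative, we have $|f^X\beta_z|\le\psi_z$ and $|f^Y\beta'_z|\le\psi_z$ on every set.

*The joint belief function.* For nonempty $R\subseteq\mathcal W_{XY}$, let $\tau$ give the set $\{a\}\times\{b\}\times R\times\{z\}$ the mass

$$\Big(\psi_z+\frac a2f^X\beta_z+\frac b2f^Y\beta'_z\Big)(R).\tag{5}$$

All other sets get mass zero. By the bounds just obtained, $\tau$ is a mass function.

*The first two premises.* Summing (5) over $b$ gives $2(\alpha_a^X\beta_z)(R)$. So $\tau_{AXYZ}$ is the combination of two belief functions. One is for $AX$ and has mass $\alpha_a(F)$ on $\{a\}\times F$. The other is for $XYZ$ and has mass $\beta_z(R)$ on $R\times\{z\}$. Thus $A\perp YZ\mid X$. Likewise, summing over $a$ gives $2(\alpha_b^Y\beta'_z)(R)$, so $B\perp XZ\mid Y$.

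*The next two premises.* We have

$$\alpha_a^X\beta_z=L\,\Delta(E_a)+E_a\times E+\frac z{18}\big((\alpha_aD)\times E-E_a\times D\big).$$

By (4), its marginal for $Y$ is

$$LE_a+LE-\frac{zL}{18}(4aE+D)=\frac L2\Big(1-\frac{za}9\Big)(4E+aD).\tag{6}$$

So $\tau_{AYZ}$ is also the combination of two belief functions. One has mass $1-za/9$ on $\{(a,z)\}$. The other has mass $(4E+aD)(F)\ge0$ on $\{a\}\times F$. Thus $Z\perp Y\mid A$.

Similarly, the marginal of $\alpha_b^Y\beta'_z$ for $X$ is

$$LE_b+LE+\frac{zL}{18}(D+4bE)=\frac L2\Big(1+\frac{zb}9\Big)(4E+bD),\tag{7}$$

and so $Z\perp X\mid B$.

*The last premise and the conclusion.* Taking total masses in (6) and (7), we find

$$\langle\psi_z\rangle=2L^2,\qquad\tfrac12\langle f^X\beta_z\rangle=-\tfrac{2z}9L^2,\qquad\tfrac12\langle f^Y\beta'_z\rangle=\tfrac{2z}9L^2.$$

By (5), the normalized marginal $\tau_{ABZ}$ is the probability distribution

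$$p(a,b,z)=\frac18\Big(1+\frac{z(b-a)}9\Big).$$

Its marginal for $AB$ is uniform, so $A\perp B$. Its marginal for $AZ$ is the matrix $(1-za/9)/4$, which has rank two. In a product of signed mass functions for $A$ and for $Z$, the masses of the points form a matrix of rank at most one. Hence $Z\perp A$ fails. ∎

**Corollary** The independence relation of the belief function in Theorem 4.2 is not the independence relation of any normal valuation in any VBS.

The corollary holds whether or not the factors are required to be belief functions. It also holds if independence is defined by the equation $\tau_{rst}\tau_t=\tau_{rt}\tau_{st}$, as in [Ben Yaghlane, Smets, and Mellouli 2002]. The premises imply the corresponding equations by the first computation in Lemma 2.3, which does not use V3. The equation for $Z\perp A$ fails by the rank argument.

## 5 CONCLUSION

With three or more variables, no choice of improper valuations and no definition of removal makes belief-function theory part of a VBS. The proof uses only V1–V3. So the partial marginalization of quotients in [Kohlas 2016] cannot be completed to a regular system, even after more valuations are added. Theorem 3.1 describes exactly what must be lost. On every domain other than $\mathcal X$, this includes all numerical degrees of belief.

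Local computation with belief functions is unaffected, and so are properties of independence that have been proved for them directly. But a law of independence cannot be transferred to belief functions merely because it follows from the axioms of VBS. We do not know whether some law on four variables already fails, or whether the counterexample in Theorem 4.2 can be made nondogmatic.
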